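\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\Hy}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}

\title{On a jump in the Shannon entropy of the number of vertices with zero in-degree in biased orientations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roll some dice whose sides are painted from a palette of $n$ colours, with no colour repeated on a die, and let $Z$ count the colours that fail to appear. Now multiply the probability of every outcome by $z^Z$ and renormalize. For fair dice and $z=1$, Pelekis showed that the entropy of $Z$ is at most $\frac12\log(n)+O(1)$. How much bias can this bound withstand? For fair coins, that is, for orientations of graphs, we show that the largest possible entropy is $\frac12\log(n)+O(1)$ for every fixed $0<z<28$, and $\log(n)+O(1)$ for every fixed $z>28$. The proof involves the complex zeros of the generating function of $Z$. For fair $r$-sided dice, we show that a positive number is a limit of such zeros if and only if it is at least $1+\left(\frac{r+1}{r-1}\right)^{r+1}$. For arbitrarily loaded dice with any number of sides, we determine the whole set of possible zeros in the complex plane.
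\end{abstract}

\noindent\emph{Keywords}: Shannon entropy; randomly oriented hypergraphs; Lee--Yang zeros; hard-core model

\section{Prologue and main results}\label{sec:1}

Our starting point is a game studied by Pelekis \cite{Pelekis}. There are $n$ colours and several fair $r$-sided dice, each painted with $r$ different colours. The dice are rolled independently, and we ask how unpredictable the number of visible colours can be.

Such a configuration is an $r$-uniform hypergraph $\Hy$, with the colours as vertices and the dice as edges. We allow repeated edges and isolated vertices, and we place no restriction on the number of edges. A roll \emph{orients} each edge towards one of its vertices. Let $Z_{\Hy}$ be the number of vertices with zero in-degree, so that $n-Z_{\Hy}$ colours are visible. Unpredictability is measured by the Shannon entropy
\[ H(Z)=-\sum_k \PP[Z=k]\log \PP[Z=k], \]
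where $\log$ has base $2$; we write $\ln$ for the natural logarithm. Trivially $H(Z_{\Hy})\le\log(n+1)$. Pelekis improved this to $\frac12\log(n)+O(1)$. He showed that the events that individual colours appear are negatively correlated, deduced that $\Var(Z_{\Hy})\le n/4$, and applied the following inequality.

\begin{theorem}[Massey \cite{Massey}]\label{massey}
Every integer-valued random variable $Z$ of finite variance satisfies $H(Z)\le\frac12\log\left(2\pi e(\Var(Z)+1/12)\right)$.
\end{theorem}

Suppose now that the average number of visible colours is prescribed. The maximum entropy principle (see \cite[Chapter 12]{CoverThomas}) tells us to choose an orientation with probability proportional to $z^{Z_{\Hy}}$, for a suitable $z>0$. We write $H_z$ and $\Var_z$ for entropy and variance under this law. When $z\ne1$ the dice are in general no longer independent, and it is natural to ask whether the factor $\frac12$ survives.

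\begin{problem}\label{problem}
Let $h_r(n,z)$ be the supremum of $H_z(Z_{\Hy})$ over all $r$-uniform hypergraphs on $n$ vertices. For which $z$ is $h_r(n,z)=\frac12\log(n)+O(1)$?
\end{problem}

For graphs we answer this for every $z$ but one. The factor $\frac12$ survives up to $z=28$, and immediately afterwards the trivial bound becomes tight.

\begin{theorem}\label{main}
Fix $z>0$. Then, with implied constants depending on $z$,
\[
h_2(n,z)=\begin{cases}\frac12\log(n)+O(1), &\text{if } z<28,\\[2pt] \log(n)+O(1), &\text{if } z>28.\end{cases}
\]
\end{theorem}

In place of negative correlation we use the zeros of the polynomial
\[ P_{\Hy}(z)=\E\left[z^{Z_{\Hy}}\right], \]
where the expectation refers to independent dice. For $r\ge2$, put
\[ \tau_r=\left(\frac{r+1}{r-1}\right)^{r+1}. \]
Thus $\tau_2=27$, $\tau_3=16$, and $\tau_r$ decreases to $e^2$.

\begin{theorem}\label{fair}
Fix $r\ge2$, and consider the set of complex zeros of all polynomials $P_{\Hy}$ with $\Hy$ $r$-uniform. A positive number $z$ belongs to the closure of this set if and only if $z\ge1+\tau_r$. Moreover, $h_r(n,z)=\frac12\log(n)+O(1)$ for every fixed $0<z<1+\tau_r$.
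\end{theorem}

We can say more about the zeros when the dice are \emph{loaded}, meaning that each die has its own arbitrary distribution on the colours. Then $Z$ is the number of empty urns after independent, but not identically distributed, throws. Given $0<\phi<\pi$, let $\gamma\in(\phi,\pi)$ be the solution of
\[ \gamma^2-\sin^2\gamma=\phi^2 . \]
We will see that there is exactly one way of writing $\gamma=\alpha+\beta$ with $\alpha,\beta>0$ and
\begin{equation}\label{rho}
\frac{\sin\beta}{\sin\alpha}\,e^{(\gamma-\phi)\cot\alpha}=\frac{\sin\alpha}{\sin\beta}\,e^{(\gamma+\phi)\cot\beta}.
\end{equation}
Let $\varrho(\phi)$ be the common value of the two sides.

\begin{theorem}\label{loaded}
Let $\varrho>0$ and $0<\phi<\pi$. The number $1+\varrho e^{\pm i\phi}$ is a zero of $\E[z^Z]$ for some finite configuration of loaded dice if and only if $\varrho>\varrho(\phi)$. A real number is such a zero if and only if it is non-positive. Moreover, $\varrho(\phi)>1$, and $\varrho(\phi)\to e^2$ as $\phi\to0$.
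\end{theorem}

In particular, for loaded dice the positive limits of zeros form the interval $[1+e^2,\infty)$.

Let us relate these statements to earlier work. For a graph, $P_G(1+t)$ is the partition function of the hard-core model with activity $t2^{-\deg(v)}$ at the vertex $v$. The uniqueness threshold of that model in degree four is $27/16$, which explains the number $28$. Weitz \cite{Weitz} proved decay of correlations up to the uniqueness threshold (see also Li, Lu and Yin \cite{LLY}), and Peters and Regts \cite{PR} proved zero-freeness up to it for graphs of bounded degree. The zero-free half of Theorem~\ref{fair} for $r=2$ is close to these results. For $r\ge3$ the interaction is not pairwise and they do not apply, although we borrow Weitz's telescoping product. Bencs and Regts \cite{BR} obtained zero-free discs for graphs in their work on sink-free orientations. Bounding a variance by means of zeros is standard (see, for example, \cite{JPSS}), and our use of Montel's theorem follows \cite{PR,dB}.

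The second case of Theorem~\ref{main} starts from the two phases of the hard-core model on a random bipartite graph \cite{DFJ,MWW}. These phases have the same density, so they do not by themselves produce a quadratic variance. We separate them by attaching trees that have a bounded effect on the activities and an arbitrarily large effect on the mean. The idea of decoupling these two effects appears in the work of Galanis, \v{S}tefankovi\v{c} and Vigoda \cite{GSV}.

The result closest to Theorem~\ref{loaded} is due to Bencs, Buys and Peters \cite{BBP}. They describe the large-degree limit of the zero-free region of the independence polynomial through convex sets that are invariant under an exponential map, and they compute its boundary near the positive axis. We follow their strategy (see also \cite{BCSV}). In our setting the invariant sets are cones, which allows us to compute the entire boundary.

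Section~\ref{sec:2} contains the proof of Theorem~\ref{fair}. Theorems~\ref{main} and~\ref{loaded} build on it and are proved in Sections~\ref{sec:3} and~\ref{sec:4}. In Section~\ref{sec:5} we propose a conjecture.

\section{Proof of Theorem~\ref{fair}}\label{sec:2}

From now on $t=z-1$. For the purposes of induction, we allow blank sides and unnormalized weights. A \emph{system} $D$ consists of a finite set $V$ of colours and finitely many dice. Die $j$ has weights $p_{jv}\ge0$, for $v\in V$, and a blank weight $p_{j0}\ge0$, not all of them zero. The system is \emph{$r$-fair} if $p_{jv}\in\{0,1\}$ for all $v\in V$ and every die has total weight at most $r$. Define
\[ F_D(t)=\sum_{S\subseteq V}t^{|S|}\prod_j\Big(p_{j0}+\sum_{v\in V\setminus S}p_{jv}\Big). \]
Since $(1+t)^Z$ is the sum of $t^{|S|}$ over all sets $S$ of unseen colours, $F_D(t)$ is a positive multiple of $\E[(1+t)^Z]$ when there are no blanks. A hypergraph is regarded as a system with weights $0$ and $1$ and no blanks.

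Given $v\in V$, let $D^0$ be obtained by removing $v$ and adding its weights to the blank weights. Let $D^1$ be obtained by removing $v$ together with its weights. Then $F_D=F_{D^0}+tF_{D^1}$. Put $y_v(D)=F_{D^0}/F_D$. If $D-j$ is the system without die $j$, and $F_{D-j}\ne0$, then expanding the $j$-th factor gives
\begin{equation}\label{die}
F_D=F_{D-j}\cdot\Big(p_{j0}+\sum_{u\in V}p_{ju}\,y_u(D-j)\Big).
\end{equation}

For $\alpha,\beta\ge0$, let $\Sigma(\alpha,\beta)$ denote the closed sector $\{se^{i\psi}: s\ge0,\ -\alpha\le\psi\le\beta\}$. Put
\[ b_r=\frac{r(r+1)}{(r-1)(r+2)}=1+\frac{2}{(r-1)(r+2)} . \]

\begin{lemma}\label{sector}
Let $\Sigma=\Sigma(\alpha,\beta)$, where $0<\alpha,\beta<\pi/2$. Let $(a,b)$ be either $(0,1)$ or $(\frac{2}{r+2},b_r)$. Suppose that $t\in\mathbb{C}$ satisfies
\begin{equation}\label{invariant}
1+\frac{t}{(1-a)b^k}\prod_{i=1}^k\frac1{1+\zeta_i}\in\Sigma\setminus\{0\}\quad\text{for all } k\ge0 \text{ and } \zeta_1,\dots,\zeta_k\in\Sigma .
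\end{equation}
Then $F_D(t)\ne0$ for every system in the first case, and for every $r$-fair system in the second.
\end{lemma}

\begin{proof}
Let $Y=\{0\}\cup\{1/\xi:\xi\in a+\Sigma,\ \xi\ne0\}$. The set $a+\Sigma$ is the intersection of two closed half-planes, neither of which has $0$ in its interior. Inversion maps each of them to a disc or a half-plane. Hence $Y$ is convex, and it contains $0$ and $1$.

We prove by induction on $|V|$ that $F_D\ne0$ and that $y_v(D)\in Y$ for every $v$. This is clear when $V$ is empty. Fix $v\in V$. If some die has all its weight on $v$, then $F_D=F_{D^0}\ne0$ and $y_v=1$. Otherwise, let $1,\dots,k$ be the dice that give $v$ positive weight. Form $D_i$ by removing $v$, discarding its weight on the dice $1,\dots,i$, and making its weight blank on the others. These are systems with fewer colours, they are $r$-fair if $D$ is, and $D_0=D^0$, $D_k=D^1$. The systems $D_{i-1}$ and $D_i$ differ only in die $i$, so \eqref{die} gives
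\[ \frac{F_{D_{i-1}}}{F_{D_i}}=1+\frac{p_{iv}}{s_i},\qquad\text{where}\quad s_i=p_{i0}+\sum_{u\ne v}p_{iu}\,y_u(D_i-i)\ne0 . \]
In the first case $Y$ is a convex cone, so $s_i\in Y$ and $p_{iv}/s_i\in\Sigma$. In the second case $p_{iv}=1$ and the coefficients in $s_i$ add up to at most $r-1$. Thus $s_i/(r-1)\in Y$, that is, $1/s_i\in\frac{a}{r-1}+\Sigma$. In both cases $1+p_{iv}/s_i=b(1+\zeta_i)$ for some $\zeta_i\in\Sigma$. By \eqref{invariant},
\[ \frac{F_D}{F_{D^0}}=1+\frac{t}{b^k}\prod_{i=1}^k\frac1{1+\zeta_i}\in a+(\Sigma\setminus\{0\}), \]
which completes the induction.
\end{proof}

The number $\tau_r$ enters through the following inequality.

\begin{lemma}\label{tau}
For all integers $r,k\ge2$ we have $\frac{r}{r+2}\,b_r^k\,\tau_k\ge\tau_r$.
\end{lemma}

\begin{proof}
Directly from the definitions, $\tau_k/\tau_{k+1}=\frac{k}{k+2}b_k^{k+1}$. This gives equality in the lemma when $k=r+1$, so it suffices to show that $b_r^k\tau_k$ is smallest there. Three terms of the binomial expansion give
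\[ b_k^k\ge1+\frac{2k(k+3)}{(k-1)(k+2)^2}\ge1+\frac2k . \]
Hence $\tau_k/\tau_{k+1}\ge b_k\ge b_r$ when $k\le r$. When $k\ge r+1$, we have
\[ \ln\frac{\tau_k}{\tau_{k+1}}=\int_k^{k+1}\left(\frac2{x-1}-\ln\Big(1+\frac2{x-1}\Big)\right)dx\le\frac{2}{k(k-1)}\le\ln b_{k-1}\le\ln b_r . \qedhere \]
\end{proof}

\begin{lemma}\label{free}
Every $t_0\in(-1,\tau_r)$ has a complex neighbourhood on which $F_D$ has no zeros, for any $r$-fair system $D$.
\end{lemma}

\begin{proof}
Notice that $|1+\zeta|\ge1$ on the sectors in Lemma~\ref{sector}. So if $|t|<1$, the first case of that lemma applies with $\alpha=\beta$ and $\sin\alpha\ge|t|$.

Now fix $\theta<1$. We show that, for small $\eps>0$, the second case applies with $\Sigma=\Sigma(\eps,\eps)$ whenever $|t|\le\theta\tau_r$ and $|\arg t|\le\eps^2$. This will prove the lemma.

Let $\zeta\in\Sigma\setminus\{0\}$, and put $f=1/|1+\zeta|$, $\psi=|\arg\zeta|$ and $\chi=|\arg(1+\zeta)|$. The law of sines gives $\sin(\psi-\chi)=f\sin\psi$. Therefore $(1-f)\sin\psi\ge\chi\cos\psi$, and
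\[ \chi\le(1-f)\tan\eps . \]
The last inequality also holds for $\zeta=0$. Write the number in \eqref{invariant} as $1+W$, and let $f_i=1/|1+\zeta_i|$ and $\sigma=\sum_i(1-f_i)$. Then $W=|W|e^{i\Theta}$, where
\[ |W|=\frac{|t|}{(1-a)b^k}\prod_if_i\le2\tau_r,\qquad |\Theta|\le\eps^2+\sigma\tan\eps . \]
If $\sigma>1$, then $k\ge2$ and the positive numbers $f_1,\dots,f_k,\sigma-1$ add up to $k-1$. By the inequality of arithmetic and geometric means, their product is at most $1/\tau_k$. Lemma~\ref{tau} then gives $|W|(\sigma-1)\le\theta$, which is trivially true for $\sigma\le1$ as well. Consequently
\[ |W|(|\Theta|-\eps)\le\theta\tan\eps+2\tau_r(\eps^2+\tan\eps-\eps)<\sin\eps, \]
provided that $\eps$ is small in terms of $\theta$ and $r$. Since $\sin(\pm\Theta-\eps)\le\max\{0,|\Theta|-\eps\}$ for $\eps\le1$, we obtain $|W|\sin(\pm\Theta-\eps)<\sin\eps$. These two inequalities say that $1+W$ is an interior point of $\Sigma$.
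\end{proof}

For the converse we glue systems together. Take disjoint systems, each with a distinguished colour $u$, called its \emph{root}. Add a new root $v$ and $k$ new dice. Die $i$ gives weight $p_i$ to $v$ and weights $p_{iu}$ to some old roots, and each old root is used once. By \eqref{die},
\begin{equation}\label{glue}
\frac1{y_v}=1+t\prod_{i=1}^k\frac{s_i}{p_i+s_i},\qquad s_i=\sum_up_{iu}\,y_u,
\end{equation}
where each $y_u$ is computed in its own system.

For the rest of this section, $k=r+1$. Let $\mathcal{T}_r$ be the family of rooted $r$-uniform hypergraphs generated from a single vertex by the following operation. Given $k$ members, take $r-1$ copies of each, and join the roots of the copies of the $i$-th member to a new root by one edge. To each member we associate
\[ R=\frac1{y_{\mathrm{root}}}-1\qquad\text{and}\qquad\Lambda=\frac{t}{R}\cdot\frac{dR}{dt}. \]
The single vertex has $(R,\Lambda)=(t,1)$. With $w(R)=R/(r+R)$, formula \eqref{glue} shows that the operation produces
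\begin{equation}\label{jets}
R=t\prod_{i=1}^k\frac{r-1}{r+R_i},\qquad\Lambda=1-\sum_{i=1}^kw(R_i)\Lambda_i .
\end{equation}
Let $g(x)=t\big(\frac{r-1}{r+x}\big)^k$. For $t>0$, all values of $R$ lie in $[g(t),t]$. The next lemma is also the key to Theorem~\ref{main}.

\begin{lemma}\label{lever}
For every fixed $t>\tau_r$, the numbers $\Lambda$ are unbounded over $\mathcal{T}_r$.
\end{lemma}

\begin{proof}
Suppose not. Then the closure $J$ of the set of pairs $(R,\Lambda)$ is compact, and it is closed under \eqref{jets}. Let $x$ be the positive fixed point of the decreasing function $g$. Since $g(1)=t/\tau_r>1$, we have $x>1$, which is equivalent to $kw(x)>1$.

We first show that $J$ contains a pair with $R=x$. Iterate \eqref{jets} to depth $d$, and change the $k^d$ inputs from $t$ to $g(t)$ one at a time. The output moves from $g^{d}(t)$ to $g^{d+1}(t)$, and these two iterates lie on opposite sides of $x$. Since $|\partial\ln R/\partial\ln R_i|\le w(t)<1$, each change alters the logarithm of the output by at most $w(t)^d\ln(t/g(t))$. Letting $d\to\infty$ gives the required pair.

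If $(x,\Lambda)\in J$, then $(x,1-kw(x)\Lambda)\in J$. As $J$ is bounded and $kw(x)>1$, this forces $\Lambda$ to equal $\Lambda^*=1/(1+kw(x))$. So $(x,\Lambda^*)\in J$ and, by compactness, $\Lambda\to\Lambda^*$ as $R\to x$ within $J$.

For $(R,\Lambda)\in J$ with $R\ne x$, put
\[ u=\ln\frac Rx,\qquad\psi=\ln\frac{r+R}{r+x},\qquad Q=\frac{\Lambda-\Lambda^*}{u}. \]
A \emph{$j$-step} applies \eqref{jets} to $j$ copies of $(R,\Lambda)$ and $k-j$ copies of $(x,\Lambda^*)$. It replaces $u$ by $-j\psi$, and $\Lambda-\Lambda^*$ by $-j(w(R)\Lambda-w(x)\Lambda^*)$. It therefore increases $Q$ by
\[ (\Lambda-\Lambda^*)\left(\frac{w(R)}{\psi}-\frac1u\right)+\Lambda^*\,\frac{w(R)-w(x)}{\psi}. \]
Since $\psi=w(R)u+O(u^2)$, this tends to $\Lambda^*(1-w(x))>0$ as $u\to0$. Also, $\psi/u$ always lies in $(0,w(t)]$, and it tends to $w(x)>1/k$. Choose $\eta>0$ so that, whenever $0<|u|\le\eta$, we have $\psi/u\ge1/k$ and every step increases $Q$ by at least a fixed positive amount.

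Starting from $(t,1)$, make $1$-steps until $0<|u|\le\eta$. From then on, make a $k$-step when $|u|\le\eta/k$ and a $1$-step otherwise. A $k$-step multiplies $|u|$ by a number in $[1,k]$, and a $1$-step multiplies it by a number in $[1/k,1]$. Hence $|u|$ remains at most $\eta$ and bounded away from $0$, while $Q\to\infty$. This contradicts the boundedness of $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fair}]
By Lemma~\ref{free}, no point of $(0,1+\tau_r)$ is in the closure of the zeros. Suppose that some $t_0>\tau_r$ is the centre of a small disc on which no $F_{\Hy}$ vanishes. For every member of $\mathcal{T}_r$, the function $y=y_{\mathrm{root}}$ is then holomorphic on this disc. Apply \eqref{die} to an edge through the roots of $r$ copies, and to an edge through the roots of $r-1$ copies and one new vertex. We get
\[ y\ne0\qquad\text{and}\qquad(r-1)y+\frac1{1+t}\ne0 . \]
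Thus the functions $(1+t)y$ omit two values, and they form a normal family by Montel's theorem. They are bounded at $t_0$, so their derivatives are bounded at $t_0$. As $t\,dy/dt=-R\Lambda/(1+R)^2$, this contradicts Lemma~\ref{lever}. Hence the closure contains $(1+\tau_r,\infty)$, and so also $1+\tau_r$.

Now fix $0<z<1+\tau_r$, and let $\delta>0$ be its distance from the set of zeros. Summing over the at most $n$ zeros $\xi$ of $P_{\Hy}$, we find
\begin{equation}\label{variance}
\Var_z(Z_{\Hy})=\Big(z\frac{d}{dz}\Big)^2\ln P_{\Hy}(z)=\sum_{\xi}\frac{-z\xi}{(z-\xi)^2}\le n\Big(\frac z\delta+\frac{z^2}{\delta^2}\Big).
\end{equation}
Theorem~\ref{massey} gives the upper bound on $h_r(n,z)$. For the lower bound, take $\lfloor n/r\rfloor$ disjoint edges and double each of them. Then $Z_{\Hy}$ is a shifted binomial random variable with a fixed success probability in $(0,1)$. Its point probabilities are $O(n^{-1/2})$, so its entropy is at least $\frac12\log(n)-O(1)$.
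\end{proof}

\section{Proof of Theorem~\ref{main}}\label{sec:3}

The case $z<28$ is contained in Theorem~\ref{fair}. In this section we fix $t=z-1>27$ and put $\lambda=t/16$. All constants may depend on $t$. We first construct graphs for which the variance of $Z$ is quadratic, and then combine such graphs of many different sizes.

The \emph{hard-core measure} with activities $\lambda_v$ chooses an independent set $I$ of a graph with probability proportional to $\prod_{v\in I}\lambda_v$. In a bipartite graph with sides $V_1,V_2$, we write $M=|I\cap V_1|-|I\cap V_2|$. The first lemma is a version of the bottleneck found in \cite{DFJ,MWW}; we prove it in the form that we need.

\begin{lemma}\label{bottleneck}
There is $\delta>0$ such that, for every large $N$, some connected union $B$ of four perfect matchings between $N$-element sets $V_1$ and $V_2$ has the following property. Under the hard-core measure with all activities equal to $\lambda$,
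\[ \PP[|M|\le\delta N]\le e^{-\delta N},\qquad\PP[M>0]\ge e^{-2\sqrt N},\qquad\PP[M<0]\ge e^{-2\sqrt N}. \]
\end{lemma}

\begin{proof}
For $p,q\ge0$ with $p+q\le1$, let
\begin{align*}
\Phi(p,q)={}&(p+q)\ln\lambda-p\ln p-q\ln q-4(1-p-q)\ln(1-p-q)\\
&+3(1-p)\ln(1-p)+3(1-q)\ln(1-q).
\end{align*}
The maximum $\Phi^*$ is not attained on the diagonal. Indeed, a maximizer $(p,p)$ would satisfy $0<p<1/2$ and $\lambda=p(1-p)^3/(1-2p)^4$. The right-hand side increases with $p$ and equals $27/16$ at $p=1/4$, so $p>1/4$. But then the second derivative in the direction $(1,-1)$, namely $6/(1-p)-2/p$, is positive.

Choose the four matchings independently and uniformly. Their union is disconnected with probability at most $\sum_{1\le j\le N/2}\binom Nj^{-2}=o(1)$. Let $W(p,q)$ be the sum of $\lambda^{|I|}$ over the independent sets with $pN$ vertices in $V_1$ and $qN$ in $V_2$. By Stirling's formula,
\[ \E[W(p,q)]=\lambda^{(p+q)N}\binom N{pN}^{-3}\binom N{qN}\binom{(1-q)N}{pN}^4\le N^{O(1)}e^{N\Phi(p,q)}. \]
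By Markov's inequality, we may fix a connected $B$ with $W(p,q)\le N^{O(1)}e^{N\Phi(p,q)}$ for all $p,q$.

Ruozzi \cite[Corollary 4.2 and Section 4.2]{Ruozzi} proved that a hard-core partition function of a bipartite graph is at least its Bethe approximation. For activities $\lambda e^{h}$ on $V_1$ and $\lambda e^{-h}$ on $V_2$, this yields
\[ \sum_I\lambda^{|I|}e^{hM}\ge e^{N\Phi(p,q)+Nh(p-q)}\qquad\text{for all }p,q\text{ and all real }h. \]
(Merging parallel edges can only increase the Bethe approximation.) Taking $h=0$ shows that the total weight is at least $e^{N\Phi^*}$, and the first assertion follows for small $\delta$. Next take $h=N^{-1/2}$ and a maximizer with $p>q$. The terms with $M\le0$ contribute at most $N^{O(1)}e^{N\Phi^*}$, which is negligible, and $e^{hM}\le e^{\sqrt N}$. Hence the sets with $M>0$ have weight at least $e^{N\Phi^*-\sqrt N}$, out of a total of at most $N^{O(1)}e^{N\Phi^*}$. The same argument applies to $M<0$.
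\end{proof}

Given a hard-core measure $\mu$ on $B$, let $\mu^+$ and $\mu^-$ be $\mu$ conditioned on $M>0$ and on $M\le0$, with expectations $\E^+$ and $\E^-$. Put $f_0=1/(2+t)$.

\begin{lemma}\label{tuning}
There is $c>0$ such that, for every large $N$ and every $f\in[f_0,1]$, there are disjoint sets $A,A'$ of vertices of $B$ with the following property. The hard-core measure $\mu$ with activity $f\lambda$ on $A$, $f_0\lambda$ on $A'$, and $\lambda$ elsewhere satisfies
\[ c\le\mu(M>0)\le1-c\qquad\text{and}\qquad\E^+|I\cap A|-\E^-|I\cap A|\ge cN . \]
\end{lemma}

\begin{proof}
Let $\kappa=f_0\lambda/(1+\lambda)^4$, and choose $0<\eps_0\le\kappa\delta/8$ with $\eps_0\ln(1/f_0)\le\delta/2$. Call $\mu$ \emph{admissible} if all its activities lie in $[f_0\lambda,\lambda]$ and at most $\eps_0N$ of them differ from $\lambda$. Such a change of activities alters the ratio of two probabilities by a factor of at most $e^{\delta N/2}$. So, by Lemma~\ref{bottleneck},
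\begin{equation}\label{gap}
\frac{\mu(|M|\le\delta N)}{\min\{\mu(M>0),\mu(M\le0)\}}=o(1),
\end{equation}
uniformly over admissible $\mu$.

Write $I\preceq I'$ if $I\cap V_1\subseteq I'\cap V_1$ and $I\cap V_2\supseteq I'\cap V_2$. The independent sets form a distributive lattice under this order, $\mu$ is log-modular on it, and $M$ is increasing. By the FKG inequality \cite{FKG}, $\mu^+$ stochastically dominates $\mu^-$. Hence, by Strassen's theorem \cite{Strassen}, there is a coupling with $I^-\preceq I^+$. In it, the two sets disagree at $v$ with probability
\[ d_v=|\mu^+(v\in I)-\mu^-(v\in I)| . \]
By \eqref{gap}, $\sum_vd_v=\E^+M-\E^-M\ge\delta N$ for large $N$. We claim that
\begin{equation}\label{harnack}
d_u\ge\kappa d_v-o(1)\qquad\text{whenever $u$ and $v$ are adjacent.}
\end{equation}

To \emph{update} a vertex $x$, toss a coin with success probability $\lambda_x/(1+\lambda_x)$. Put $x$ in $I$ if the toss succeeds and no neighbour of $x$ is in $I$, and leave it out otherwise. An update is reversible with respect to $\mu$ and changes $M$ by at most one. By \eqref{gap}, it therefore moves each of $\mu^\pm$ by $o(1)$ in total variation. If the same coin is used for $I^+$ and $I^-$, the update also preserves their order.

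Update the neighbours of $u$ other than $v$, and then $u$. The resulting sets disagree at $u$ with probability $d_u+o(1)$. With probability at least $\kappa$, the last toss succeeds and all the others fail. In that case a disagreement at $v$ causes a disagreement at $u$, which proves \eqref{harnack}.

Let $\rho$ be a large constant, to be chosen below. Let $A$ be a maximal subset of $V_1$ whose pairwise distances exceed $2\rho$. Since $B$ is connected, $|A|\le2N/\rho$ for large $N$. Every vertex is within distance $2\rho+1$ of $A$, and a ball of that radius has at most $5^{2\rho+1}$ vertices. So \eqref{harnack} shows that every admissible measure satisfies
\[ \E^+|I\cap A|-\E^-|I\cap A|=\sum_{v\in A}d_v\ge(\kappa/5)^{2\rho+1}\delta N-o(N). \]

It remains to choose $A'$ so that $\mu$ is admissible and $\Delta=\ln\frac{\mu(M>0)}{\mu(M\le0)}$ is bounded. Begin with $A'=\emptyset$, for which $|\Delta|\le2\sqrt N+|A|\ln(1/f_0)$. As long as $\mu$ is admissible, applying \eqref{harnack} along a perfect matching shows that the sum of $d_v$ over either side is at least $\kappa\delta N/2-o(N)$. Thus each side has a vertex $v$ of activity $\lambda$, outside $A\cup A'$, with $d_v\ge\kappa\delta/4$, provided that $|A\cup A'|\le\eps_0N$. Adding $v$ to $A'$ changes $\Delta$ by
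\[ \ln\frac{1-(1-f_0)\mu^+(v\in I)}{1-(1-f_0)\mu^-(v\in I)} . \]
This is negative for $v\in V_1$ and positive for $v\in V_2$. Its absolute value lies between $\kappa\delta/8$ and $\ln(1/f_0)$. So, while $|\Delta|>\ln(1/f_0)$, we can decrease $|\Delta|$ by at least $\kappa\delta/8$. The process ends after $O(N/\rho+\sqrt N)$ steps, with an implied constant independent of $\rho$. For large enough $\rho$ we therefore have $|A\cup A'|\le\eps_0N$ throughout, as required.
\end{proof}

\begin{lemma}\label{quadratic}
There is $c'\in(0,1)$ such that, for every $n\ge2$, some graph $G$ on $n$ vertices satisfies $\Var_z(Z_G)\ge c'n^2$.
\end{lemma}

\begin{proof}
Let $c$ be as in Lemma~\ref{tuning}; it is important that $c$ does not depend on $f$. By Lemma~\ref{lever}, and since $R\ge g(t)$, there is a tree $T\in\mathcal{T}_2$ with $|w(R)\Lambda|\ge2/c$. Apply Lemma~\ref{tuning} with $f=1/(2+R)$. Form $G$ from $B$ by joining each vertex of $A$ to the root of its own copy of $T$, and each vertex of $A'$ to its own new leaf. Then $G$ has $O(N)$ vertices.

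Choose an orientation of $G$ with probability proportional to $z^{Z_G}$. Form a set $S$ by keeping each vertex of zero in-degree independently with probability $t/z$. The probability of $S$ is proportional to its term in $F_G(t)$, and
\begin{equation}\label{thinning}
\Var(|S|)\le(t/z)^2\Var_z(Z_G)+O(N).
\end{equation}

Let $I$ be the part of $S$ in $B$, and write $y=1/(1+R)$. By \eqref{die}, a copy of $T$ attached to $v$, together with the attaching edge, contributes $F_T\,y$ if $v\in I$ and $F_T(1+y)$ otherwise. The ratio of these is $f$. For a leaf, the corresponding ratio is $f_0$. Hence the terms of $F_G(t)$ with a given independent set $I$ add up to
\[ C(t)\,(t/16)^{|I|}f^{|I\cap A|}f_0^{|I\cap A'|}, \]
where $C(t)$ does not depend on $I$. In particular, $I$ has the law $\mu$ of Lemma~\ref{tuning}. With $G$ fixed, this formula is an identity in $t$. Applying $t\frac{d}{dt}$ to its logarithm gives
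\[ \E\big[|S|\;\big|\;I\big]=\text{const}+\big(|I|-w(t)|I\cap A'|\big)-w(R)\Lambda\,|I\cap A| . \]
The term in parentheses lies in $[0,N]$. So the means of $|S|$ given $M>0$ and given $M\le0$ differ by at least $2N-N=N$, and $\Var(|S|)\ge c^2N^2$. By \eqref{thinning}, $\Var_z(Z_G)$ is of order $N^2$.

Adding isolated vertices proves the lemma for all large $n$. For the remaining $n$, use a double edge and isolated vertices, and decrease $c'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For $j\ge0$, let $G_j$ be the graph on $2^j+1$ vertices given by Lemma~\ref{quadratic}. It has an edge, so $0\le Z_{G_j}\le2^j$. Let $\varphi_j$ be the characteristic function of $Z_{G_j}$ under the biased law, and let $Z,Z'$ be independent copies of this variable. Since $1-\cos x\ge2x^2/\pi^2$ for $|x|\le\pi$, we have
\[ |\varphi_j(\xi)|^2=\E[\cos(\xi(Z-Z'))]\le1-c'\qquad\text{for }\ \pi2^{-j-1}\le|\xi|\le\pi2^{-j}. \]
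Fix an integer $K$ with $(1-c')^{K/2}\le1/4$, and let $\ell$ be the largest integer with $4K2^\ell\le n$. Take the disjoint union of $K(\ell-j)$ copies of $G_j$, for $0\le j<\ell$. It has at most $4K2^\ell$ vertices. Add isolated vertices to obtain a graph $G$ on $n$ vertices.

The components of $G$ are independent under the biased law. Thus the characteristic function of $Z_G$ has modulus at most $4^{j-\ell}$ on the $j$-th range above. By Fourier inversion, every point probability of $Z_G$ is at most
\[ 2^{-\ell}+\sum_{j<\ell}2^{-j-1}4^{j-\ell}\le2^{1-\ell}. \]
Therefore $H_z(Z_G)\ge\ell-1=\log(n)-O(1)$, which matches the trivial upper bound.
\end{proof}

\section{Proof of Theorem~\ref{loaded}}\label{sec:4}

Fix $0<\phi<\pi$. For $\alpha,\beta>0$ with $\gamma=\alpha+\beta<\pi$, let $L_1(\alpha,\beta)$ and $L_2(\alpha,\beta)$ be the natural logarithms of the left and right sides of \eqref{rho}.

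\begin{lemma}\label{optimum}
The number $\varrho(\phi)$ is well defined, and $\ln\varrho(\phi)$ is the maximum of $\min\{L_1,L_2\}$ subject to $\phi\le\alpha+\beta<\pi$. The angles that define $\varrho(\phi)$ satisfy $\alpha<\beta<\pi/2$ and
\begin{equation}\label{bounds}
0<(\gamma-\phi)\cot(\gamma/2)\le\ln\varrho(\phi)\le(\gamma+\phi)\cot(\gamma/2).
\end{equation}
\end{lemma}

\begin{proof}
We have $dL_1=-a_1\,d\alpha+a_0\,d\beta$ and $dL_2=a_0\,d\alpha-a_2\,d\beta$, where
\[ a_0=\frac{\sin\gamma}{\sin\alpha\sin\beta},\qquad a_1=\frac{\gamma-\phi}{\sin^2\alpha},\qquad a_2=\frac{\gamma+\phi}{\sin^2\beta}. \]
Fix $\gamma\in[\phi,\pi)$ and let $\beta$ run from $0$ to $\gamma$. Then $L_1$ increases strictly from $-\infty$ to $\infty$, and $L_2$ decreases strictly from $\infty$ to $-\infty$. So they cross exactly once, and their minimum is largest at the crossing. The derivative of the common value with respect to $\gamma$ is
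\[ \frac{a_0^2-a_1a_2}{2a_0+a_1+a_2}, \]
which has the sign of $\phi^2-(\gamma^2-\sin^2\gamma)$. As $\gamma^2-\sin^2\gamma$ is strictly increasing, the first assertion follows.

At $\alpha=\beta=\gamma/2$, the values of $L_1<L_2$ are the two bounds in \eqref{bounds}. This proves \eqref{bounds} and shows that $\beta>\alpha$ at the crossing. Hence $\sin\beta>\sin\alpha$, and $L_2>0$ forces $\cot\beta>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{loaded}]
A generating function has no positive zeros. Two colours, one die that always shows the first, and one that shows the first with probability $p\in(0,1]$ give $\E[z^Z]=1-p+pz$. So every non-positive number is a zero. As $\phi\to0$ we have $\gamma\to0$ and $\phi=O(\gamma^2)$, so the last sentence of the theorem follows from \eqref{bounds}.

By conjugation, it remains to consider $t=\varrho e^{i\phi}$. For $0<\alpha,\beta\le\pi/2$, a number $1+W$ lies in $\Sigma=\Sigma(\alpha,\beta)$ if and only if
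\[ \mathrm{(U)}\quad\im(We^{-i\beta})\le\sin\beta\qquad\text{and}\qquad\mathrm{(L)}\quad-\im(We^{i\alpha})\le\sin\alpha . \]
The map $\omega\mapsto te^{-\omega}$ sends the two boundary rays of $\Sigma$ to the curves
\[ W_1(x)=\varrho e^{-x\cot\alpha}e^{i(\phi+x)},\qquad W_2(x)=\varrho e^{-x\cot\beta}e^{i(\phi-x)},\qquad x\ge0 . \]
For $\gamma<\pi$, condition (L) at $W_2(\gamma+\phi)$ reads $\ln\varrho\le L_2$. If also $\gamma\ge\phi$, condition (U) at $W_1(\gamma-\phi)$ reads $\ln\varrho\le L_1$.

\emph{Suppose that $\varrho\le\varrho(\phi)$}, and take the angles that define $\varrho(\phi)$. We claim that
\begin{equation}\label{exp}
1+te^{-\omega}\in\Sigma\qquad\text{for all }\omega\in\Sigma .
\end{equation}
Since $e^{-\omega}\to0$ at infinity in $\Sigma$, the maximum principle reduces this to checking (U) and (L) on $W_1$ and $W_2$. In each of the four cases, the left-hand side has the form $\varrho e^{-x\cot\eta}\sin(x+x_0)$ with $\eta\in\{\alpha,\beta\}$. Such a function is largest either at $x=0$ or at its first \emph{peak}, the least $x\ge0$ with $x+x_0\equiv\eta\pmod{2\pi}$.

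For (U) on $W_1$ we have $x_0=\phi-\beta\in(-\pi/2,\alpha)$. The maximum is therefore at the peak $x=\gamma-\phi$, where (U) holds. In particular (U) holds at $W=t$, and since $\im(1+t)>0$, so does (L). For (L) on $W_2$ the peak is $x=\gamma+\phi$, where (L) holds. The remaining two peaks are $W_1(\pi-\phi)$ for (L) and $W_2(\pi+\phi)$ for (U). Both points are real, and for real $W$ the conditions (U) and (L) are equivalent. So these cases follow from the first two, and \eqref{exp} is proved.

For $\zeta\in\Sigma\setminus\{0\}$, the number $\ln(1+\zeta)=\int_0^1(s+1/\zeta)^{-1}ds$ is an interior point of $\Sigma$, because the integrand is one for $s>0$. Hence each product in \eqref{invariant} equals $e^{-\omega}$, where $\omega$ is either $0$ or an interior point of $\Sigma$. In the first case $1+te^{-\omega}=1+t\ne0$. In the second, $1+te^{-\omega}$ is an interior point of $\Sigma$, by \eqref{exp} and the open mapping theorem. Lemma~\ref{sector} now shows that $1+t$ is never a zero.

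\emph{Conversely, suppose that $1+t$ is never a zero.} Let $\Gamma$ be the set of non-empty finite linear combinations, with positive coefficients, of the numbers $y_v(D)$, where $D$ has no blanks. We have $1\in\Gamma$, because a die may have all its weight on $v$. Applying \eqref{die} to one new die on the roots of disjoint systems shows that $0\notin\Gamma$. Thus $\Gamma$ is a convex cone avoiding $0$, and so is $1/\Gamma$. The closure of $1/\Gamma$ is a sector $\Sigma=\Sigma(\alpha,\beta)$ with $\alpha+\beta\le\pi$.

Let $\omega\in1/\Gamma$. Formula \eqref{glue}, with $p_i=1/k$ and $s_i=1/\omega$, gives $1+t(1+\omega/k)^{-k}\in1/\Gamma$ for every $k\ge1$. Letting $k\to\infty$ and taking closures, we see that this sector satisfies \eqref{exp}.

If $\alpha$ or $\beta$ exceeded $\pi/2$, some ray in $\Sigma$ would be mapped to an expanding spiral, which lies in no half-plane. So $\alpha,\beta\le\pi/2$. We have $\beta>0$ because $1+t\in\Sigma$, and then $\alpha>0$ because $W_2$ enters the lower half-plane. Three cases remain.

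If $\gamma=\pi$, then $W_1$ is a circle and $\varrho\le1<\varrho(\phi)$. If $\phi\le\gamma<\pi$, then $\ln\varrho\le\min\{L_1,L_2\}$. If $\gamma<\phi$, then (U) at $W=t$ gives $\ln\varrho\le L_1(\phi-\beta,\beta)$, while
\[ \ln\varrho\le L_2(\alpha,\beta)\le L_2(\phi-\beta,\beta) \]
because $L_2$ increases with $\alpha$. In the last two cases Lemma~\ref{optimum} gives $\varrho\le\varrho(\phi)$, as desired.
\end{proof}

\section{A conjecture}\label{sec:5}

We have not determined $h_2(n,28)$, nor $h_r(n,z)$ for $r\ge3$ and $z\ge1+\tau_r$. The zeros in Theorems~\ref{fair} and~\ref{loaded} come from tree-like configurations. The jump in Theorem~\ref{main} needed, in addition, a finite graph with two phases. For fair coins the two phenomena begin at the same value of $z$. We expect that this is special to fair coins, and that no other dice make the entropy jump earlier.

\begin{conjecture}
For every $0<z<28$ there is a constant $C_z$ such that every configuration of loaded dice on $n$ colours, with the probability of each outcome reweighted by $z^Z$, satisfies
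\[ H_z(Z)\le\frac12\log(n)+C_z . \]
\end{conjecture}

By Theorem~\ref{loaded}, \eqref{variance} and Theorem~\ref{massey}, this holds for $z<1+e^2$. By Theorem~\ref{main}, the inequality fails for every $z>28$. In between, Theorem~\ref{loaded} shows that no zero-free neighbourhood common to all configurations exists, so a proof would need a different method.

\end{document}
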